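# THE PRICE OF NOT KNOWING THE DRIFT WHEN MAXIMIZING THE PROBABILITY OF A PERFECT HEDGE

Claude

*Autonomous unpublished manuscript*

We compare two agents who maximize the probability of a perfect hedge. One knows the mean return rates of the $d$ stocks, and the other has only a prior for them. The interest rate is constant, the volatility may depend on past prices, and discounted hedging losses may not exceed a fixed margin. Initial capital is then described by a funding level $p\in(0,1)$. For one stock whose excess return has a known sign, and for $p\le 1/2$, we find the closure of the set of possible pairs of optimal probabilities. The supremum of their difference is the root $R\in(0,1)$ of $Re^{1-R}=1-p$. For one stock and arbitrary priors, the difference stays bounded away from the trivial bound $1-p$. For two or more stocks and every prior with a density, a suitable volatility brings it arbitrarily close to $1-p$. Finally, we confine the volatility to a given nondegenerate band. To come within a fixed tolerance of the informed agent, the other agent must then multiply $p$ by a factor whose worst-case order, as $p\to0$, is exactly $(\log(1/p))^{d/2}$.

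*AMS subject classifications.* Primary 91G10, 93E20; secondary 62L10, 60G40.

*Key words and phrases.* Quantile hedging, value of information, path-dependent volatility, power envelope.

## 1. Introduction

An agent who cannot afford to replicate a claim may try to cover it with the largest possible probability. This problem was solved, in increasing generality, by Kulldorff (1993), Heath (1993), Browne (1999) and Föllmer and Leukert (1999). Karatzas (1997) treated an unknown drift in a one-stock model with constant volatility. Spivak and Cvitanić (1999), hereafter [SC], extended that solution to general claims, several stocks and volatilities that are functionals of past prices.

These results describe the optimal portfolio with and without knowledge of the drift. We ask how far apart the two optimal probabilities can be, and call their difference the *loss*. Karatzas and Zhao (2001) study the corresponding quantity for logarithmic utility.

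The explicit examples suggest that the loss is small. Under the margin requirement of [SC, Remark 2.3], with one stock and constant coefficients, the optimal portfolio depends on the excess return only through its sign [SC, Example 2.1]. Nothing is lost if that sign is known. The authors compare this with Black–Scholes hedging, which never requires the drift, whatever the volatility. We determine how much of the property survives for the volatilities allowed in [SC, Section 3].

Section 2 sets up the model, with a constant interest rate and the margin requirement just mentioned. It also recalls the reduction to a testing problem whose significance level is the funding level $p$.

In Section 3 we consider one stock. Let $v$ and $\bar v$ be the optimal probabilities under partial and full information. If the sign of the excess return is known and $p\le1/2$, we prove that

$$
v\le\bar v\le v+\frac{v-p}{p}\log\frac{(1-p)v}{v-p},
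$$

and that every such pair with $p\le v\le 1$ can be approached. The worst loss $R(p)$ solves $Re^{1-R}=1-p$. For instance, $R(1/2)\approx0.232$ and $R(0.05)\approx0.713$. For $p>1/2$, and for an unknown sign, we obtain bounds but not the exact worst loss.

Section 4 shows that no nontrivial bound of this kind holds for several stocks. For any prior with a density, however concentrated, there is a volatility under which the informed agent succeeds with probability close to one. The other agent gains almost nothing over a fair gamble.

The examples in these two sections use volatilities that vary widely. In Section 5 we fix the ratio of the largest to the smallest volatility, and find the exact order of the extra capital that makes up for not knowing the drift.

In statistical terms, we bound the distance from the Neyman–Pearson power envelope after a sequential experiment. Efron (1975) relates the absence of uniformly most powerful tests to the curvature of the model. Adusumilli (2023) describes power envelopes for sequential experiments and finds optimal tests within restricted classes. We know of no earlier sharp bound on this distance that holds for all sampling rules. Our region is analogous to the prophet regions of Hill and Kertz (1983). For different criteria, Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021) and Chen, Qian, Rakhlin and Zhivotovskiy (2026) obtain lower bounds by choosing directions of observation adaptively. The latter paper also finds a contrast between one and several dimensions.

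## 2. The market model

Let $W_0(\cdot)$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P_0)$, with augmented filtration $\mathbf F=\{\mathcal F(t)\}$. The interest rate $r$ is constant, and the stock prices satisfy

$$
dS_i(t)=S_i(t)\Big[r\,dt+\sum_{j=1}^d\sigma_{ij}(t)\,dW_0^j(t)\Big],\qquad S_i(0)>0,\quad 0\le t\le T. \tag{2.1}
$$

A *volatility rule* is a progressively measurable functional $\sigma(t)=\Sigma(t,S(\cdot))$, bounded and with bounded inverse, for which (2.1) has a unique $\mathbf F$-adapted solution. This is the class used in [SC, Section 3]. The prices then generate $\mathbf F$.

Put $a=\sigma^{-1}$ and, for $b\in\mathbb R^d$,

$$
M(t)=\int_0^t a'\,dW_0,\qquad Q(t)=\int_0^t a'a\,ds,\qquad Z_b(t)=e^{\,b'M(t)-b'Q(t)b/2}. \tag{2.2}
$$

We omit the time argument at the terminal date. Under $dP_b=Z_b\,dP_0$, the process $W_0(t)-\int_0^t ab\,ds$ is a Brownian motion, and stock $i$ has mean return rate $r+b_i$. Thus $b$ is the vector of *excess* returns. For a prior $\mu$ on $\mathbb R^d$, let

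$$
Z_\mu(t)=\int Z_b(t)\,\mu(db),\qquad P_\mu=\int P_b\,\mu(db).
$$

Let $C$ be a $P_0$-integrable, $\mathcal F(T)$-measurable claim with price $C(t)=E_0[e^{-r(T-t)}C\mid\mathcal F(t)]$. A portfolio is an $\mathbf F$-progressive process $\pi$ with $\int_0^T|\pi|^2dt<\infty$ a.s. Its wealth satisfies $X(0)=x$ and $d(e^{-rt}X)=e^{-rt}\pi'\sigma\,dW_0$. We fix $k>0$ and call $\pi$ admissible if

$$
X(t)\ge C(t)-ke^{rt},\qquad 0\le t\le T.
$$

The *funding level* is $p=1-(C(0)-x)/k$, and we assume $0<p<1$. If $C=k=1$ and $r=0$, then $p=x$, and the aim is to reach wealth $1$ while staying solvent.

The following reduction is known; see Heath (1993), Föllmer and Leukert (1999) and [SC]. For admissible $\pi$, the process $1+e^{-rt}(X(t)-C(t))/k$ is a nonnegative $P_0$-local martingale starting at $p$. Hence $P_0[X(T)\ge C]\le p$. Conversely, if $P_0(\Lambda)\le p$, martingale representation gives an admissible portfolio for which this process ends at $1_\Lambda+p-P_0(\Lambda)$. The maximal probability of a perfect hedge is therefore

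$$
V_\mu(p)=\sup\{P_\mu(\Lambda):\ \Lambda\in\mathcal F(T),\ P_0(\Lambda)\le p\}. \tag{2.3}
$$

Write $V_b$ when $\mu=\delta_b$. An agent who is told $b$ at time zero attains

$$
\bar V_\mu(p)=\int V_b(p)\,\mu(db). \tag{2.4}
$$

The loss is $\bar V_\mu(p)-V_\mu(p)$.

We use three standard facts. First, by Lyapunov's theorem, the range of a finite vector of atomless probability measures is compact and convex. So the supremum in (2.3) is attained, and $V_\mu$ is concave on $[0,1]$ with $V_\mu(0)=0$ and $V_\mu(1)=1$. We have

$$
p\le V_\mu(p)\le\bar V_\mu(p)\le1,
$$

and the loss never exceeds $1-p$.

Second, let $\|P-\tilde P\|=\sup_\Lambda|P(\Lambda)-\tilde P(\Lambda)|$. If $W_0$ has bounded drifts $\theta$ under $P$ and $\tilde\theta$ under $\tilde P$, Pinsker's inequality gives

$$
\|P-\tilde P\|\le\frac12\Big(E^P\!\int|\theta-\tilde\theta|^2\,dt\Big)^{1/2}. \tag{2.5}
$$

In particular, $P_b$ and $V_b(p)$ are continuous in $b$.

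Third, suppose that $\mu$ has bounded support, and let $m(t)=\int bZ_b(t)\mu(db)/Z_\mu(t)$ be the posterior mean. Then $dZ_\mu=Z_\mu(am)'dW_0$. Hence $\hat W=W_0-\int am\,ds$ is a $P_\mu$-Brownian motion, and

$$
\log Z_\mu(t)=\int_0^t(am)'\,d\hat W+\frac12\int_0^t|am|^2\,ds. \tag{2.6}
$$

These formulas make sense for any bounded progressive matrix process $a$, invertible or not, on any horizon $[0,H]$. We call such a process a *design*. It is *elementary* if there is a deterministic grid $0=t_0<\dots<t_n=H$ such that, on $(t_j,t_{j+1}]$, it equals a symmetric nonnegative definite matrix that is a Borel function of $W_0|_{[0,t_j]}$.

**Lemma 2.1.** *Given an elementary design $a$, a prior $\mu$ and $\varepsilon>0$, there is a volatility rule on $[0,T]$ whose functions $V_\mu$ and $\bar V_\mu$ are uniformly within $\varepsilon$ of those of $a$. If $a$ has a bounded inverse, they can be matched exactly, with $\sigma$ a constant multiple of $a^{-1}$ after a linear change of time.*

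**Proof.** Let $\lambda^2=H/T$, and drive $a$ by the Brownian motion $\lambda W_0(\cdot/\lambda^2)$. The design $\lambda a(\lambda^2t)$ on $[0,T]$ has the same terminal $M$ and $Q$. So we may assume $H=T$.

Put $\sigma=(a+\eta I)^{-1}$ with $\eta>0$, or with $\eta=0$ if $a^{-1}$ is bounded. On each grid interval $\sigma$ is constant and invertible. The increments of $W_0$ there are therefore Borel functions of $\sigma$ and the increments of $\log S$. Induction over the intervals expresses $\sigma$ as a functional of past prices, and shows that (2.1) has a unique solution for this functional.

By (2.5), adding $\eta I$ changes $P_b$ by at most $\min(1,\eta|b|\sqrt T/2)$. The $\mu$-integral of this bound tends to zero with $\eta$. □

## 3. The case of one stock

In this section $d=1$. For $0<h<1$, let $R(h)$ be the unique root in $(0,1)$ of $Re^{1-R}=1-h$. Then $R(h)<1-h$. Also $1-R(h)\sim\sqrt{2h}$ as $h\to0$, and $R(h)\sim(1-h)/e$ as $h\to1$.

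With $p$ fixed, define

$$
G_h(v)=\frac{v-p}{h}\log\Big(1+\frac{h(1-v)}{v-p}\Big),\quad p<v\le1,\qquad G_h(p)=0.
$$

The tangent inequality $\log t\le te^{R-1}-R$, with $R=R(h)$, gives

$$
G_h(v)\le\frac{1-p}{1-h}\,R(h). \tag{3.1}
$$

For $h=p$, equality holds at $v=p/(1-R(p))\in(p,1)$.

We begin with the upper bound. Fix $c\in(0,1]$ and, for $\beta\ge0$, put

$$
\Lambda_\beta=\{Z_\beta\ge c\},\qquad y(\beta)=E_0(Z_\beta-c)^+=P_\beta(\Lambda_\beta)-cP_0(\Lambda_\beta).
$$

The function $y$ is continuous and $y(0)=1-c$. The next lemma rests on the single-crossing argument used to order stopped sample means; compare Bather (1988) and Khan (1991).

**Lemma 3.1.** *For all $b,\beta\ge0$,*

$$
P_b(\Lambda_\beta)-cP_0(\Lambda_\beta)\ge y(\beta)1_{\{b\ge\beta\}}.
$$

**Proof.** The function $b\mapsto\log Z_b$ is concave and vanishes at zero. If $b<\beta$, then $Z_b\ge\min(1,Z_\beta)\ge c$ on $\Lambda_\beta$. If $b\ge\beta$, then off $\Lambda_\beta$ we have $Z_\beta<1$, and hence $Z_b\le Z_\beta$. It follows that $P_b(\Lambda_\beta)\ge P_\beta(\Lambda_\beta)$. □

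The right-hand side is the revenue from offering the price $y(\beta)$ to a buyer with valuation $y(b)$. The proof below accordingly borrows the tail integration used in robust monopoly pricing [Bergemann and Schlag (2008)].

**Theorem 3.1.** *For every volatility rule, every prior $\mu$ on $[0,\infty)$ and every $p\in(0,1)$,*

$$
\bar V_\mu(p)-V_\mu(p)\le G_h\big(V_\mu(p)\big),\qquad h=\min(p,1-p). \tag{3.2}
$$

*In particular, the loss is at most $R(p)$ if $p\le1/2$, and at most $(1-p)R(1-p)/p$ if $p>1/2$.*

**Proof.** Let $v=V_\mu(p)$. We may assume $v<1$. Let $\lambda$ be a supergradient of $V_\mu$ at $p$, so that

$$
V_\mu(q)\le v+\lambda(q-p)\quad(0\le q\le1),\qquad \frac{1-v}{1-p}\le\lambda\le\frac vp. \tag{3.3}
$$

Take $c=\min(\lambda,1)$ and put $F(s)=\mu\{b:y(b)\ge s\}$. Since $V_b(p)\le\min(1,cp+y(b))$,

$$
\bar V_\mu(p)\le cp+\int_0^{1-cp}F(s)\,ds. \tag{3.4}
$$

Suppose that $s>1-c$ and $F(s)>0$. The least $\beta\ge0$ with $y(\beta)\ge s$ satisfies $y(\beta)=s$. Write $q=P_0(\Lambda_\beta)$. Integrating Lemma 3.1 against $\mu$, we get

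$$
sF(s)\le P_\mu(\Lambda_\beta)-cq\le V_\mu(q)-cq. \tag{3.5}
$$

*Case 1: $\lambda\ge1$.* Here $c=1$ and $q=P_\beta(\Lambda_\beta)-s\le1-s$. For $0<s<1-p$, (3.3) and (3.5) yield

$$
sF(s)\le v-p+(\lambda-1)(1-s-p)\le\frac{v-p}{p}(1-s).
$$

If $v=p$, then (3.4) shows that the loss is zero. Otherwise let $\rho=1-p/v$, and use $F\le1$ on $(0,\rho)$. This gives

$$
\bar V_\mu(p)\le p+\rho+\frac{v-p}{p}\int_\rho^{1-p}\frac{1-s}{s}\,ds
=v+\frac{v-p}{p}\log\frac{1-p}{\rho}=v+G_p(v).
$$

*Case 2: $\lambda<1$.* Here $c=\lambda$. Put $u=v-cp$. By (3.3),

$$
0<1-c\le u\le\frac{v-p}{1-p}.
$$

By (3.3) and (3.5), $sF(s)\le u$ for $s>u$. Hence (3.4) gives

$$
\bar V_\mu(p)\le v+u\log\Big(1+\frac{1-v}{u}\Big).
$$

The last term increases with $u$, so it is at most $G_{1-p}(v)$.

The same monotonicity shows that $G_h(v)$ decreases in $h$. This proves (3.2), and (3.1) gives the remaining assertions. □

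To show that the bound is sharp, we let the volatility become very large once the Bayesian likelihood ratio reaches a fixed level. The switching time is that of a mixture test of Robbins and Siegmund (1970). The prior is spread over many orders of magnitude.

**Proposition 3.1.** *Let $0<p<v<1$. There is a sequence of volatility rules and priors on $(0,1]$ along which*

$$
V_\mu(p)\to v,\qquad\liminf\bar V_\mu(p)\ge v+G_p(v).
$$

*Each volatility takes two values and switches at most once.*

**Proof.** For $N\ge1$ and $0\le u\le1$, put $b_u=e^{-Nu}$ and $t_u=e^{2Nu}$. Let $\mu$ be the image of the uniform law under $u\mapsto b_u$. Set $c=v/p$, $H=e^{2N}$ and

$$
L(t)=\int_0^1e^{\,b_uW_0(t)-b_u^2t/2}\,du,\qquad\tau=H\wedge\inf\{t:L(t)=c\}.
$$

We work first with the design $a=1_{[0,\tau]}$, for which $Z_\mu=L(\tau)\le c$. All limits are as $N\to\infty$.

*Step 1: the law of $\tau$.* Fix $u\in(0,1)$ and let $\xi$ be standard normal. Under $P_0$, $L(t_u)$ has the law of

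$$
\int_0^1\exp\Big(e^{N(u-s)}\xi-\tfrac12e^{2N(u-s)}\Big)\,ds.
$$

The integrand is at most $e^{\xi^2/2}$ and tends to $1_{\{s>u\}}$ for $s\ne u$. Thus $L(t_u)\to1-u$ in probability. Optional stopping gives

$$
1=cP_0[\tau\le t_u]+E_0[L(t_u);\ \tau>t_u].
$$

Since $L(t_u)\le c$ on $\{\tau>t_u\}$, it follows that

$$
P_0[\tau\le t_u]\to\alpha(u):=\frac{u}{c-1+u}. \tag{3.6}
$$

Now $\alpha(1-)=1/c>p$. So $P_0[Z_\mu=c]>p$ for large $N$, and then $V_\mu(p)=cp=v$.

*Step 2: the informed agent.* Fix $u\in(0,1)$ and a small $\delta>0$. Write $b=b_u$ and $t_\pm=t_{u\pm\delta}$, and consider the disjoint events

$$
D=\{\tau>t_+,\ W_0(t_+)\le bt_+/2\},\qquad D'=\{\tau\le t_-\}.
$$

Let $\Phi$ be the standard normal distribution function. As $b\sqrt{t_\pm}=e^{\pm N\delta}$, we have

$$
P_0(D)\to1-\alpha(u+\delta),\qquad P_b(D)\le\Phi(-e^{N\delta}/2)\to0,
$$

$$
P_0(D')\to\alpha(u-\delta),\qquad E_0[\,|Z_b-1|;D']\le(e^{b^2t_-}-1)^{1/2}\to0.
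$$

For small $\delta$ and large $N$, therefore, $P_0(D\cup D')>1-p$. Choose $\Gamma\subset D\cup D'$ with

$$
P_0(\Gamma)=1-p,\qquad P_0(\Gamma\cap D')=(1-p-P_0(D))^+.
$$

The complement of $\Gamma$ is feasible in (2.3), so

$$
1-V_b(p)\le P_b(\Gamma)\le(\alpha(u+\delta)-p)^++o(1).
$$

Take the upper limit in $N$, let $\delta\downarrow0$, and apply Fatou's lemma in $u$. Since $\alpha(u_0)=p$ at $u_0=(v-p)/(1-p)$, we obtain

$$
\liminf\bar V_\mu(p)\ge1-\int_{u_0}^1\Big(1-p-\frac{c-1}{c-1+u}\Big)du=v+G_p(v).
$$

*Step 3: passage to a volatility rule.* Round $\tau$ up to a grid of mesh $\eta$. The design becomes elementary, and by (2.5) each $P_b$ with $0\le b\le1$ changes by at most $\sqrt\eta/2$. Apply Lemma 2.1, letting $\eta$ and $\varepsilon$ tend to zero as $N\to\infty$. □

**Theorem 3.2.** *Let $0<p\le1/2$. As $\sigma$ ranges over all volatility rules and $\mu$ over all priors on $[0,\infty)$, the closure of the set of pairs $(V_\mu(p),\bar V_\mu(p))$ is*

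$$
\{(v,\bar v):\ p\le v\le1,\ \ v\le\bar v\le v+G_p(v)\}. \tag{3.7}
$$

*The supremum of the loss is $R(p)$.*

**Proof.** By Theorem 3.1, the closure is contained in (3.7). By Proposition 3.1, it then contains the upper boundary curve.

Replacing $\mu$ by $w\mu+(1-w)\delta_0$ replaces a pair $(v,\bar v)$ by $w(v,\bar v)+(1-w)(p,p)$. So the closure contains every segment from $(p,p)$ to that curve. These segments cover (3.7). Indeed, the ray from $(p,p)$ through any other point of (3.7) has slope at least one. It is on or below the curve at that point, and on or above it at $v=1$.

The last assertion follows from the equality case of (3.1). □

The bound $R(p)$ can be approached without using any prior.

**Corollary 3.1.** *Let $p\le1/2$ and $\varepsilon\in(0,1)$. For every volatility rule there is an admissible portfolio such that*

$$
P_b[X(T)\ge C]\ge V_b(p)-R(p)-3\varepsilon\qquad\text{for all }b\ge0.
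$$

**Proof.** Use Lemma 3.1 with $c=1$. Since $Q$ is bounded below by a positive constant,

$$
1-y(\beta)=E_0\min(1,Z_\beta)\le E_0\sqrt{Z_\beta}=E_0[Z_{\beta/2}\,e^{-\beta^2Q/8}]\to0\qquad(\beta\to\infty).
$$

Choose $\beta$ with $y(\beta)\ge1-\varepsilon p$. Then $P_0(\Lambda_\beta)\le\varepsilon p$, and $P_b(\Lambda_\beta)\ge1-\varepsilon$ for $b\ge\beta$.

Take a finite set $J\subset[0,\beta]$ such that each $P_b$, $0\le b\le\beta$, is within $\varepsilon$ of a measure indexed by $J$. Theorem 3.1 applies to all priors on $J$. Lyapunov's theorem and the minimax theorem therefore give an event $\Lambda$ with

$$
P_0(\Lambda)\le p,\qquad P_b(\Lambda)\ge V_b(p)-R(p)\quad(b\in J).
$$

By Lyapunov's theorem again, there is an event $\Lambda'$ for which all these probabilities are multiplied by $1-\varepsilon$. The portfolio associated with $\Lambda'\cup\Lambda_\beta$ has the required property. □

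**Remark 3.1.** The proof of Theorem 3.1 uses only that $Z_0=1$ and that $b\mapsto Z_b$ is unimodal and continuous in $L^1$. If randomized tests are allowed, it therefore applies to any one-parameter exponential family observed up to a bounded stopping time. At level $p\le1/2$, the best weighted average power against one-sided alternatives is within $R(p)$ of the averaged power envelope.

We now drop the assumption on the sign.

**Theorem 3.3.** *Let $\Delta(p)$ be the supremum of the loss over all one-stock volatility rules and all priors on $\mathbb R$. Then $R(p)\le\Delta(p)<1-p$ for every $p\in(0,1)$, and*

$$
\Delta(p)\le1-\sqrt p+p\qquad\text{for }p\le1/2. \tag{3.8}
$$

*In particular, $1-\Delta(p)$ is of exact order $\sqrt p$ as $p\to0$.*

**Proof.** The lower bound follows from Proposition 3.1 and the equality case of (3.1).

For (3.8), write $\mu=w_+\mu_++w_-\mu_-$, where $\mu_\pm$ are priors on the two half-lines. Let $v_\pm=V_{\mu_\pm}(p)$. Averaging the two optimal events by Lyapunov's theorem gives

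$$
V_\mu(p)\ge(w_+v_++w_-v_-)/2.
$$

Theorem 3.1 applies to both priors, since its proof is unchanged under $b\mapsto-b$. The inequality $\log(1+s)\le s-s^2/(2+2s)$, $s\ge0$, yields

$$
v+G_p(v)-\frac v2\le1-\frac{p(1-v)^2}{2v}-\frac v2\le1+p-\frac{p}{2v}-\frac v2\le1+p-\sqrt p.
$$

Taking $v=v_\pm$ and averaging proves (3.8).

For the strict inequality, take any sequence of models with $V_{\mu_n}(p)\to p$. It suffices to show that $\bar V_{\mu_n}(p)\to p$. By concavity,

$$
\|P_{\mu_n}-P_0\|=\max_q\,[V_{\mu_n}(q)-q]\le\frac{V_{\mu_n}(p)-p}{\min(p,1-p)}\to0.
$$

Doob's inequality then shows that $\sup_t|Z_{\mu_n}(t)-1|\to0$ in $P_0$-probability. Fix $\varepsilon\in(0,1)$ and choose $\beta_n\ge0$ with

$$
\mu_n[|b|>\beta_n]\le\varepsilon\le\mu_n[|b|\ge\beta_n].
$$

We claim that $\beta_n^2Q_n\to0$ in $P_0$-probability. Indices with $\beta_n=0$ can be ignored, and by rescaling $a$ and $b$ we may assume $\beta_n=1$. Fix $s>0$ and put $L_\nu(z)=\int e^{bz-b^2s/2}\nu(db)$. Let $\xi$ be $N(0,s)$. The Dambis–Dubins–Schwarz theorem, used at the time when $Q_n(\cdot)$ reaches $s$, gives for every $\delta>0$

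$$
P_0[Q_n>s]\le P_0\Big[\sup_t|Z_{\mu_n}(t)-1|>\delta\Big]+P\big[|L_{\mu_n}(\xi)-1|\le\delta\big]. \tag{3.9}
$$

Every subsequence has a further subsequence along which $\mu_n$ converges vaguely to a measure $\nu$. Then $L_{\mu_n}\to L_\nu$ pointwise, and $\nu((-1,1))\le1-\varepsilon$. So $L_\nu$ is either strictly convex or a constant smaller than one. In both cases $L_\nu(\xi)\ne1$ a.s. Letting $n\to\infty$ and then $\delta\downarrow0$ in (3.9) proves the claim.

The claim implies that $\beta_nM_n\to0$ in probability as well. Hence $\|P_b-P_0\|=E_0(1-Z_b)^+\to0$, uniformly over $|b|\le\beta_n$. We conclude that $\limsup\bar V_{\mu_n}(p)\le p+\varepsilon$, and $\varepsilon$ was arbitrary. □

**Example 3.1.** *Funding levels near one.* Some restriction on $p$ is necessary in Theorem 3.2. Let $0<\varepsilon<1/3$, $\ell=\log(1/\varepsilon)$ and $\mu=\varepsilon\delta_1+(1-\varepsilon)\delta_2$. On the horizon $H=4\ell$, use the design that equals one until

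$$
L(t)=\varepsilon e^{W_0(t)-t/2}+(1-\varepsilon)e^{2W_0(t)-2t}
$$

falls to $1-\varepsilon$, and zero afterwards. Then $Z_\mu\ge1-\varepsilon$, so $1-V_\mu(p)\ge(1-\varepsilon)(1-p)$.

Along the path with slope $1$ on $[0,2\ell]$ and slope $1/2$ on $[2\ell,4\ell]$, we have $L\ge1$ throughout and $Z_2=\varepsilon^2$. By the support theorem, $P_0[Z_2\le\varepsilon]>0$. Once $1-p$ is below this probability, $1-V_2(p)\le\varepsilon(1-p)$, and hence $1-\bar V_\mu(p)\le2\varepsilon(1-p)$. The loss is then at least $(1-3\varepsilon)(1-p)$.

We pass to volatility rules as in Step 3 above. The worst loss for a known sign is thus asymptotic to $1-p$ as $p\to1$. This matches the bound of Theorem 3.1 to first order, whereas $R(p)\sim(1-p)/e$.

## 4. The case of several stocks

With two stocks, prices can carry information only in directions orthogonal to the current posterior mean. The uninformed agent then sees no risk premium, although the true one is not zero.

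To bound the informed value from below, note that $V_b(p)\ge P_b(\Lambda)-P_0(\Lambda)/p$ for every event $\Lambda$. Indeed, either $\Lambda$ is feasible in (2.3) or the right-hand side is negative. Hence, for any jointly measurable family of events $\Gamma_b$,

$$
\bar V_\mu(p)\ge\int P_b(\Gamma_b)\,\mu(db)-\frac1p\int P_0(\Gamma_b)\,\mu(db). \tag{4.1}
$$

**Theorem 4.1.** *Let $d\ge2$, and let $\mu$ give zero mass to every line through the origin. For every $p\in(0,1)$ and $\varepsilon>0$, there is a volatility rule with*

$$
V_\mu(p)\le p+\varepsilon,\qquad\bar V_\mu(p)\ge1-\varepsilon.
$$

**Proof.** Conditioning $\mu$ on a ball changes both values by at most the discarded mass. We may therefore assume that $|b|\le K$ on its support. By Lemma 2.1, it is enough to construct an elementary design.

Fix a step length $s>0$. Inductively, let $m_j=m(js)$, and let $\Pi_j$ be the orthogonal projection onto $m_j^\perp$. Set $a=\Pi_j$ on $(js,(j+1)s]$. The horizon will be $H=ns$. We write $P$ and $E$ for probability and expectation under $\mu(db)P_b(d\omega)$, and $B$ for the first coordinate.

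The martingale $m(t)=E[B\mid\mathcal F(t)]$ is bounded by $K$. So the numbers $e_j=E|m_{j+1}-m_j|^2$, which do not depend on $n$, satisfy $\sum_je_j\le K^2$. Since $\Pi_jm_j=0$,

$$
E\int_{js}^{(j+1)s}|a(t)m(t)|^2\,dt\le E\int_{js}^{(j+1)s}|m(t)-m_j|^2\,dt\le se_j.
$$

By (2.5), it follows that

$$
V_\mu(p)\le p+K\sqrt s/2\qquad\text{for every }n. \tag{4.2}
$$

Next, write the increment of $W_0$ over the $j$th step as $Y_j=s\Pi_jB+\xi_j$. Here $\xi_j$ is $N(0,sI)$ and independent of $\sigma(B)\vee\mathcal F(js)$. Thus

$$
sE|\Pi_jB|^2=E[(B-m_j)'Y_j]=E[(m_{j+1}-m_j)'Y_j]\le\sqrt{e_j(s^2K^2+sd)}.
$$

Consequently $E|\Pi_jB|^2\to0$. For $\delta>0$, take $\Gamma_b=\{|\Pi_nb|\le\delta\}\in\mathcal F(H)$. Then

$$
\int P_b(\Gamma_b)\,\mu(db)=P[|\Pi_nB|\le\delta]\to1\qquad(n\to\infty). \tag{4.3}
$$

On $\Gamma_b$, the point $b$ lies within $\delta$ of the span of $m_n$. By Fubini's theorem,

$$
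\int P_0(\Gamma_b)\,\mu(db)\le\sup_\ell\mu\{b:\operatorname{dist}(b,\ell)\le\delta\}, \tag{4.4}
$$

where $\ell$ runs over the lines through the origin. This supremum tends to zero with $\delta$. Otherwise, since the set of lines is compact and the support is bounded, some limiting line would have positive mass.

Choose $s$ small in (4.2), then $\delta$ small in (4.4), and finally $n$ large in (4.3). The assertion follows from (4.1). □

**Example 4.1.** The theorem covers every normal prior with nonsingular covariance, however small. It also covers every prior with a density on the positive orthant. So knowing the signs of all excess returns gives no protection when $d\ge2$.

## 5. Volatility in a given band

For $\kappa\ge1$, let $\mathcal S_\kappa$ be the class of volatility rules such that

$$
\underline\sigma^2I\le\sigma(t)\sigma'(t)\le\kappa^2\underline\sigma^2I
$$

for some constant $\underline\sigma>0$. We show that any $\kappa>1$ allows a loss close to one at small funding levels. We also find how much capital repairs it.

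**Theorem 5.1.** *Let $d\ge1$, $\kappa>1$ and $0<\varepsilon<1/3$, and put $f(p)=p(\log(1/p))^{d/2}$. There are positive constants $c_1,c_2,p_0$, depending only on $d,\kappa,\varepsilon$, such that the following hold for $p<p_0$.*

(i) *For every rule in $\mathcal S_\kappa$, there is an event $\Lambda$ with $P_0(\Lambda)\le c_2f(p)$ and $P_b(\Lambda)\ge V_b(p)-\varepsilon$ for all $b\in\mathbb R^d$. Hence $V_\mu(c_2f(p))\ge\bar V_\mu(p)-\varepsilon$ for every prior.*

(ii) *There are a rule in $\mathcal S_\kappa$ and a prior with compact support in $(0,\infty)^d$ such that $\bar V_\mu(p)\ge1-\varepsilon$ and $V_\mu(c_1f(p))\le\varepsilon$.*

**Proof.** (i) After rescaling $a$ and $b$, we have $\kappa^{-2}I\le Q\le I$. By (2.5), $\|P_b-P_{\tilde b}\|\le|b-\tilde b|/2$.

Under $P_b$, each coordinate of $M(t)-Q(t)b$ is a continuous martingale with quadratic variation at most one. With $z=\sqrt{2d\log(2d/p)}$, the exponential inequality gives

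$$
P_b[|M-Qb|\ge z]\le2de^{-z^2/(2d)}=p.
$$

So $\{|M|\ge z\}$ has $P_0$-probability at most $p$. It has $P_b$-probability at least $1-p$ whenever $|b|\ge2\kappa^2z$.

Cover $\{|b|\le2\kappa^2z\}$ by at most $(1+4\kappa^2z/\varepsilon)^d$ balls of radius $\varepsilon$. Let $\Lambda$ be the union of $\{|M|\ge z\}$ and of one optimal event at level $p$ for each center. For small $p$, this event has the required properties.

(ii) We use the volatility to keep $\log Z_\mu(t)$ close to a straight line. Let $\mu$ be uniform on a closed ball in $(0,\infty)^d$ on which $1\le|b|^2\le\kappa$. The posterior mean stays in this ball. Put

$$
\gamma=\frac{\kappa^2+\kappa}{4},\qquad\delta=\frac{\kappa^2-\kappa}{4},\qquad Y_j=\log Z_\mu(j)-\gamma j.
$$

On $(j,j+1]$, let $a=I$ if $Y_j\ge0$ and $a=\kappa I$ otherwise. The horizon is an integer $n$. By Lemma 2.1, this design is realized exactly by a rule in $\mathcal S_\kappa$. The constants $K,K_0,K_1,K_2$ below depend only on $d,\kappa,\varepsilon$.

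We first show that $(Y_j)$ is tight under $P_\mu$, by a drift argument of the kind in Hajek (1982). Let $s_j=1$ if $Y_j\ge0$ and $s_j=-1$ otherwise, and put $U_j=s_j(Y_{j+1}-Y_j)$. By (2.6), $U_j$ is the sum of a bounded term not exceeding $-\delta$ and a stochastic integral with quadratic variation at most $\kappa^3$. With $\lambda=\delta/\kappa^3$, it follows that

$$
E_\mu[e^{\lambda U_j}\mid\mathcal F(j)]\le e^{-\lambda\delta/2},\qquad E_\mu[e^{-\lambda U_j}\mid\mathcal F(j)]\le K_0.
$$

Since $e^{\lambda|Y_{j+1}|}\le e^{\lambda|Y_j|}e^{\lambda U_j}+e^{-\lambda U_j}$, we get $\sup_jE_\mu e^{\lambda|Y_j|}<\infty$. So there is a $K$ with $P_\mu[|Y_n|>K]\le\varepsilon/4$ for all $n$. In particular,

$$
V_\mu(q)\le\varepsilon/4+qe^{\gamma n+K},\qquad0\le q\le1. \tag{5.1}
$$

For the informed agent, use the estimator $\hat b=n^{-1}\int_0^na^{-1}dW_0$, which satisfies $E_b|\hat b-b|^2\le d/n$. Let

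$$
\Gamma_b=\{|\hat b-b|^2\le4d/(\varepsilon n),\ Y_n\ge-K\}.
$$

Then $\int P_b(\Gamma_b)\mu(db)\ge1-\varepsilon/2$. Since $\mu$ has a bounded density and $E_0Z_\mu=1$, Fubini's theorem and Markov's inequality give

$$
\int P_0(\Gamma_b)\,\mu(db)\le K_1n^{-d/2}e^{-\gamma n}.
$$

Let $n$ be the least positive integer for which the right-hand side is at most $\varepsilon p/2$. By (4.1), $\bar V_\mu(p)\ge1-\varepsilon$.

As $p\to0$, we have $n\sim\gamma^{-1}\log(1/p)$. Minimality of $n$ then gives $f(p)e^{\gamma n}\le K_2$ for small $p$. It remains to take $q=c_1f(p)$ in (5.1), with $c_1=\varepsilon e^{-K}/(2K_2)$. □

The factor $n^{d/2}$ is the usual cost of mixing over $d$ parameters [Clarke and Barron (1990)]. With constant volatility, its logarithm is negligible beside the fluctuations of the log-likelihood ratio. The rule in (ii) keeps those fluctuations tight, so the factor decides the outcome.

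**Example 5.1.** *Constant volatility.* The condition $\kappa>1$ cannot be dropped in (ii). For constant $\sigma$, the Neyman–Pearson lemma gives

$$
V_b(p)=\Phi\big(|\sigma^{-1}b|\sqrt T-z_p\big),\qquad z_p=\Phi^{-1}(1-p).
$$

Choose $\rho_p$ so that $\{|W_0(T)|\ge\rho_p\sqrt T\}$ has $P_0$-probability $p$. Its $P_b$-probability is at least $\Phi(|\sigma^{-1}b|\sqrt T-\rho_p)$. Gaussian tail estimates give $\rho_p^2-z_p^2=O(\log\log(1/p))$, so $\rho_p-z_p\to0$.

The loss therefore tends to zero as $p\to0$, uniformly over priors; see Kallenberg (1978) for general results of this type. The same argument covers all of $\mathcal S_1$, where $M(\cdot)$ is a multiple of a $P_0$-Brownian motion. By Theorem 5.1(ii), the worst loss over $\mathcal S_\kappa$ tends instead to one, for every $\kappa>1$.

## References

Adusumilli, K. (2023). Optimal tests following sequential experiments. arXiv:2305.00403.

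Bather, J. A. (1988). Stopping rules and ordered families of distributions. *Sequential Anal.* **7** 111–126.

Bergemann, D. and Schlag, K. H. (2008). Pricing without priors. *J. Eur. Econ. Assoc.* **6** 560–569.

Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. in Appl. Probab.* **31** 551–577.

Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* **3** 1189–1242.

Föllmer, H. and Leukert, P. (1999). Quantile hedging. *Finance Stoch.* **3** 251–273.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. in Appl. Probab.* **14** 502–525.

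Heath, D. (1993). A continuous-time version of Kulldorff's result. Unpublished manuscript, as cited in [SC].

Hill, T. P. and Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.* **278** 197–207.

Kallenberg, W. C. M. (1978). *Asymptotic Optimality of Likelihood Ratio Tests in Exponential Families.* Mathematisch Centrum, Amsterdam.

Karatzas, I. (1997). Adaptive control of a diffusion to a goal and a parabolic Monge–Ampère-type equation. *Asian J. Math.* **1**.

Karatzas, I. and Zhao, X. (2001). Bayesian adaptive portfolio optimization. In *Option Pricing, Interest Rates and Risk Management* 632–669. Cambridge Univ. Press.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Khan, R. A. (1991). On the monotonicity of a certain expectation. *Ann. Statist.* **19** 1677–1680.

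Kulldorff, M. (1993). Optimal control of favorable games with a time limit. *SIAM J. Control Optim.* **31** 52–69.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41** 1410–1429.

Spivak, G. and Cvitanić, J. (1999). Maximizing the probability of a perfect hedge. *Ann. Appl. Probab.* **9** 1303–1328.
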